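# Learning Disjunctions under Delayed Feedback: A Logarithmic Gain from Immature Samples and a Matching Statistical Query Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Under delayed feedback, a training set contains $M$ mature samples, whose labels are final, and $N$ immature samples, which may still turn positive. Yasui and Kato (2022) combine the two in a convex risk, but the order of their error bound is set by $M$ alone. We ask how much the immature samples can add.

Suppose that the final label is a disjunction of $d$ binary features, and that at every positive input the conversion is still pending with probability at most a constant $\eta\in(0,1/3]$. Unlimited computation then gives error $O(d\log N/N)$. We prove that $\ell_2$-regularized linear models trained with Yasui and Kato's risks have worst-case error $\Omega(d/M)$ when $M\ge d$ and $N/M$ is large. We then give a linear-time prediction rule with error $O(d/(M\log N))$ whenever $N\ge M^{1+\delta}$ for a fixed $\delta>0$.

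This rate is optimal among learners that process the mature samples arbitrarily and access the immature ones through at most $2^{cd}$ statistical queries, for a small constant $c$. The lower bound requires $N\le 2^{cd}$ and $N$ at most polynomial in $M/d$. For general linear classifiers, with $N$ and the number of queries polynomial in $M/d$, even the logarithm is lost and the optimal error is $\Theta(d/M)$.

## 1 Introduction

An advertiser who predicts purchases from clicks does not see the outcome of a click at once. A recent click without a purchase may be a true negative, or its purchase may be yet to come. Training on such data is called learning under delayed feedback (*DF learning*). A common assumption is that all purchases occur within a known time window. Samples older than the window are *mature*, and the rest are *immature*.

One approach discards the immature samples (He et al., 2014). Another keeps them and corrects their bias with the mature ones (Yasui et al., 2020). Yasui and Kato (2022) follow the second approach with a convex risk, convDF, and a non-negative variant, nnDF. Their estimation error bounds, however, contain the full complexity term of the mature dataset. They therefore do not show that keeping the immature samples improves the rate.

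We study this question in a setting that favors immature samples. The classes are separable, and at every positive input most conversions, say 99%, have already arrived. The immature samples alone then identify the classifier, so the only obstacle is computational. For disjunctions, we find that $M$ mature and $N$ immature samples are worth about $M\log N$ mature samples to an efficient statistical query (SQ) learner. This holds for $M^{1+\delta}\le N\le\min\{(M/d)^A,2^{cd}\}$ with $\delta$ and $A$ fixed, for example when $M=d^2$ and $N=d^3$.

There are four contributions:

1. an example on which $\ell_2$-regularized linear convDF and nnDF have error $\Omega(d/M)$, the rate obtained without immature samples;
2. a simple rule for disjunctions with error $O(d/(M\log N))$ when $N\ge M^{1+\delta}$;
3. a matching SQ lower bound in the range above, which allows exponentially many queries and unlimited computation on the mature data;
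4. an $\Omega(d/M)$ lower bound for general linear classifiers in that range, against polynomially many queries.

## 2 Problem Setting

A learner receives training data and a fresh input $X$, and predicts its final label $C\in\{-1,+1\}$. Its *error* is the probability of a wrong prediction, taken over the data, the test sample and the learner's randomness. We write $[d]=\{1,\dots,d\}$.

We consider two classes. The class $\mathcal H_{\rm lin}$ consists of the affine linear classifiers on $\mathbb R^d$. The class $\mathcal H_\vee$ consists of the monotone disjunctions on $\{0,1\}^d$, which are special linear classifiers. We identify a binary input with its set of active features. A disjunction is then given by a set $W\subseteq[d]$ of *triggers*, and labels $x$ positive if and only if $x\cap W\ne\emptyset$.

### 2.1 Data Generating Process

Fix a window $\tau\ge2$. A sample has an input $X$ and a delay $D\in\{1,\dots,\tau\}\cup\{\infty\}$, with joint law $P$. Its final label is $C=+1$ if and only if $D<\infty$. Its temporal label at age $e$ is $Y(e)=+1$ if $D\le e$, and $Y(e)=-1$ otherwise. There are two independent datasets.

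- The mature dataset $\mathcal E$ contains $M$ independent copies of $(X,D)$.
- The immature dataset $\mathcal I$ contains $N$ independent records $O=(X,E,(Y(e))_{e\le E})$. The age $E\in\{1,\dots,\tau-1\}$ is independent of $(X,D)$ and has an arbitrary known law. We write $Y=Y(E)$.

This process satisfies the time window and stationarity assumptions of Yasui and Kato. Their oracle dataset is $\mathcal E$, and their biased dataset is $\mathcal E\cup\mathcal I$.

### 2.2 Separability and Pending Rate Assumptions

Fix $\eta\in(0,1/3]$. Let $\mathcal P_\eta(\mathcal H)$ be the set of laws satisfying the following two assumptions.

**Assumption 1 (Separability).** $C=h^*(X)$ for some $h^*\in\mathcal H$.

**Assumption 2 (Bounded Pending Rate).** $\Pr(Y=-1\mid X)\le\eta$ whenever $h^*(X)=+1$.

The delay may otherwise depend on $X$ arbitrarily. Thus $Y$ is a copy of $C$ with one-sided Massart noise.

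**Remark 1.** Suppose a class of VC dimension $V$ contains the Bayes classifier, and $|2\Pr(Y=+1\mid X)-1|\ge\kappa>\sqrt{V/N}$. Massart and Nédélec (2006) show that minimizing the empirical zero-one loss has expected excess risk $O\big(\frac{V}{N\kappa}(1+\log\frac{N\kappa^2}{V})\big)$. Here we can take $\kappa=1/3$, and the error is at most three times the excess risk. Hence $\mathcal I$ alone gives error $O(d\log N/N)$ for both classes when computation is unlimited.

### 2.3 Statistical Query Access

We limit computation with the model of Kearns (1998), using a variance-dependent tolerance like that of Feldman et al. (2017). The limit applies only to the immature data.

**Definition 1 (SQ Learner).** A $Q$-query SQ learner sees $\mathcal E$ and the test input, and may compute anything from them. In place of $\mathcal I$, it adaptively submits at most $Q$ functions $\phi$ from records to $[0,1]$. For each, an oracle returns a number within $\max\{1/N,\sqrt{p/N}\}$ of $p=\mathbb E\phi(O)$. Worst-case error is taken over both the law and the oracle.

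This is the usual idealization of methods, such as gradient descent, that use a dataset through averages.

## 3 Using Immature Samples as Witnesses

### 3.1 Relationship between the Two Datasets

Let the target be a disjunction, and let $U$ be the union of the negative inputs in $\mathcal E$. No feature in $U$ is a trigger. The elimination algorithm of Valiant (1984) predicts $-1$ exactly when $x\subseteq U$, and its worst-case error is of order $d/M$.

To do better, suppose tentatively that the test input $x$ is negative. Then $V=U\cup x$ contains no trigger, so an immature sample whose input lies inside $V$ can never convert. Call such a sample a *witness*. One converted witness disproves the supposition. Conversely, a trigger is unlikely to occur in many witnesses without any of them converting.

The difficulty is that witnesses may not exist, since inputs need never repeat. Lemma 1 below shows that a negative test input rarely lacks them. The set $V$ is described by $d$ bits, and it depends symmetrically on the test input and the mature negatives. So few bits cannot confine many of these samples to a region of very small probability.

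### 3.2 Proposed Algorithm

> **Algorithm 1 (Witness rule).**
>
> **Input.** The datasets $\mathcal E$ and $\mathcal I$, an integer $r\ge1$, and a test input $x$.
>
> 1. Let $U$ be the union of the negative inputs in $\mathcal E$, and set $V=U\cup x$.
> 2. Collect the witnesses, that is, the samples in $\mathcal I$ with $X_i\subseteq V$.
> 3. Predict $-1$ if no witness has $Y_i=+1$ and every $j\in x\setminus U$ occurs in at least $r$ witnesses. Otherwise predict $+1$.

A prediction takes $O(d(M+N))$ time. The *SQ version* queries
$$p_+(V)=\Pr(X\subseteq V,\ Y=+1),\qquad p_j(V)=\Pr(j\in X\subseteq V)\quad(j\in x\setminus U),$$
where $V$ is held fixed. It predicts $-1$ exactly when the first answer is at most $1/N$ and all the others are at least $7/N$.

## 4 Theoretical Analysis

All proofs are in the appendix.

### 4.1 Error of convDF and nnDF

For a linear model $g(x)=\theta_0+\sum_{j\in x}\theta_j$, consider objectives of the form
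$$\Phi\Big(\sum_{i\in\mathcal I:\,Y_i=+1}\ell_+(g(X_i)),\ \sum_{i\in\mathcal I:\,Y_i=-1}\ell_-(g(X_i)),\ (g(X_i))_{i\in\mathcal E},\ \theta_0\Big)+\lambda\sum_{j=1}^d\theta_j^2.\tag{1}$$
Here $\ell_+$ is convex and nonincreasing, $\ell_-$ is convex and nondecreasing, and $\lambda>0$. The real-valued function $\Phi$ is nondecreasing in its first two arguments. All four may depend on the data.

With the logistic loss, (1) includes convDF and nnDF, because their correction terms involve only mature samples. It also includes biased logistic regression (BL), which treats temporal labels as final, and time window regression (TW), which uses only $\mathcal E$.

**Theorem 1 (No Gain for convDF and nnDF).** There is $K_\eta$ such that the following holds for $M\ge d\ge6$ and $N\ge K_\eta M$. For some $P\in\mathcal P_\eta(\mathcal H_\vee)$, every learner that thresholds an exact minimizer of an objective (1) has error at least $\eta\lfloor d/6\rfloor/(120M)$.

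### 4.2 Error Bounds for the Witness Rule

**Lemma 1.** For each $V\subseteq[d]$, fix a set of inputs $\mathcal B(V)$ of probability at most $\varepsilon$. Let $(X,C)$ be a fresh sample. For every $K>0$,
$$\Pr\big(C=-1,\ X\in\mathcal B(U\cup X)\big)\le\frac{(d\ln2)/M+K\varepsilon}{\ln(1+K)}.$$

We apply the lemma to the inputs that have too few witnesses.

**Theorem 2 (Logarithmic Gain).** For all $d,M,N,r\ge1$ and every $P\in\mathcal P_\eta(\mathcal H_\vee)$, Algorithm 1 has error at most
$$\frac{2d}{M\ln\big(1+N/(2rM)\big)}+\eta^r.$$
Its SQ version makes at most $d+1$ queries and has error at most
$$\frac{2d}{M\ln\big(1+N/(11M)\big)}.$$

Take $r=1+\lceil\ln N\rceil$, which requires no knowledge of $\eta$. Both bounds are then $O(d/(M\log N))$ when $N\ge M^{1+\delta}$ for a fixed $\delta>0$.

### 4.3 Lower Bounds

The main lower bound shows that the logarithm in Theorem 2 cannot be improved.

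**Theorem 3 (Optimality of the Logarithm).** For every $A\ge1$ and $\eta\in(0,1/3]$, there are $c>0$ and $d_0$ with the following property. If $d\ge d_0$ and
$$M\le N\le\min\{(M/d)^A,\ 2^{cd}\},$$
then every SQ learner with at most $2^{cd}$ queries has worst-case error at least $cd/(M\ln N)$ on $\mathcal P_\eta(\mathcal H_\vee)$.

Suppose also that $N\ge M^{1+\delta}$. Theorems 2 and 3 show that the optimal error is
$$\Theta\Big(\frac{d}{M\log N}\Big)\quad\text{for every query budget between } d+1 \text{ and } 2^{cd},$$
with constants depending only on $A$, $\delta$ and $\eta$.

**Remark 2.** The hardness is caused by the delay. If no conversion is pending, query $\Pr(j\in X,\,Y=-1)$ for each $j$, and declare $j$ a trigger when the answer is at most $1/N$. Every trigger is found, and each false trigger costs less than $3/N$. These $d$ queries give error at most $3d/N$.

The gain does not extend to all linear classifiers.

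**Theorem 4 (No Gain for General Linear Classifiers).** For every $A\ge1$ and $\eta\in(0,1/3]$, there are $c>0$ and $d_0$ with the following property. If $d\ge d_0$ and $M\le N\le(M/d)^A$, then every SQ learner with at most $N^A$ queries has worst-case error at least $cd/M$ on $\mathcal P_\eta(\mathcal H_{\rm lin})$.

The hard-margin support vector machine has error $O(d/M)$ from $M$ separable samples (Bousquet et al., 2020). In the setting of Theorem 4, discarding $\mathcal I$ is therefore optimal up to a constant.

Theorems 3 and 4 share one construction. The pending conversions are placed so that the inputs of the unconverted samples reveal nothing about the negative region. The converted samples must leave a hole at that region. We hide the hole by deleting a set of frequencies from its Fourier expansion, which changes the density elsewhere by at most a third. We then bound how much the mature samples reveal.

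## 5 Related Work

**DF learning.** Chapelle (2014) fits a parametric delay model, He et al. (2014) use a waiting window, and Yasui et al. (2020) use importance weights. Yasui and Kato (2022) prove Rademacher bounds for a surrogate risk without assuming separability. Our results concern the zero-one error in the separable part of their model. Gaikwad (2026) studies information-theoretic sample complexity with censored labels. Coudray et al. (2022) give nearly minimax rates for positive-unlabeled learning with input-dependent labeling probabilities. The bounds in these last two works place no limit on computation.

**Massart noise.** This is the closest line of work. Diakonikolas, Gouleakis and Tzamos (2019) learn linear classifiers efficiently to error $\eta+\varepsilon$. SQ lower bounds are due to Chen et al. (2020), Diakonikolas and Kane (2022), and Nasser and Tiegel (2022). Diakonikolas et al. (2022) prove cryptographic hardness at error $\Omega(\eta)$.

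Those results concern learners without clean data. Our learners have enough clean data to reach a vanishing error, and we determine its order. Trusted data has been used alongside corrupted data by Charikar et al. (2017) and Hendrycks et al. (2018), but we know of no earlier result giving the rate $d/(M\log N)$. Table 1 compares the rates.

| Learner | Disjunctions | Linear classifiers |
|---|---|---|
| Best use of $\mathcal E$ alone (known) | $\Theta(d/M)$ | $\Theta(d/M)$ |
| Objective (1), including convDF and nnDF | $\Omega(d/M)$, Theorem 1 | $\Omega(d/M)$, Theorem 1 |
| Best SQ learner | $\Theta(d/(M\log N))$, Theorems 2 and 3 | $\Theta(d/M)$, Theorem 4 |
| Unlimited computation (known) | $O(d\log N/N)$ | $O(d\log N/N)$ |

*Table 1: Worst-case error for fixed $\eta$, with $M=d^a$ and $N=d^b$ for fixed $1<a<b$. The SQ budget is a polynomial in $d$ that is at least $d+1$.*

**Sources of the techniques.** Theorem 1 is in the spirit of the examples against convex losses of Long and Servedio (2010). It uses many rare regions, as in the classical $\Omega(d/M)$ bound of Ehrenfeucht et al. (1989).

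Postulating a test label is the device of conformal prediction (Vovk et al., 2005), and our analysis uses leave-one-out symmetry (Haussler et al., 1994). Lemma 1 is a relative of the space lower bound for approximate membership filters (Carter et al., 1978). Looking for other sets inside $U\cup x$ was suggested by proofs of the spread lemma (Alweiss et al., 2021; Mossel et al., 2022).

The instance in Theorem 3 is a planted satisfiability distribution without low-degree Fourier terms, of the kind studied by Feldman, Perkins and Vempala (2018). Theorem 4 uses a polynomial lifting, as do Diakonikolas and Kane (2022).

## 6 Conclusion

For separable data with a bounded pending rate, and in the parameter ranges above, we determined how much immature samples can help an SQ learner. They reduce the error by a logarithmic factor for disjunctions, and by at most a constant factor for general linear classifiers. The witness rule attains the logarithm, while $\ell_2$-regularized linear convDF and nnDF do not.

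These are worst-case statements, so they are compatible with gains on particular datasets. Theorems 3 and 4 do not cover every polynomial-time algorithm. It remains open to prove the bound of Theorem 3 from a standard cryptographic assumption, and to find the rate when $M$ is close to $d$.

## References

- R. Alweiss, S. Lovett, K. Wu, J. Zhang (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics*.
- O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy (2020). Proper learning, Helly number, and an optimal SVM bound. *COLT*.
- L. Carter, R. Floyd, J. Gill, G. Markowsky, M. Wegman (1978). Exact and approximate membership testers. *STOC*.
- O. Chapelle (2014). Modeling delayed feedback in display advertising. *KDD*.
- M. Charikar, J. Steinhardt, G. Valiant (2017). Learning from untrusted data. *STOC*.
- S. Chen, F. Koehler, A. Moitra, M. Yau (2020). Classification under misspecification: halfspaces, generalized linear models, and evolvability. *NeurIPS*.
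- O. Coudray, C. Keribin, P. Massart, P. Pamphile (2022). Risk bounds for PU learning under Selected At Random assumption. arXiv:2201.06277.
- I. Diakonikolas, T. Gouleakis, C. Tzamos (2019). Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*.
- I. Diakonikolas, D. Kane (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*.
- I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren (2022). Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.
- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *JACM*.
- V. Feldman, W. Perkins, S. Vempala (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*.
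- M. Gaikwad (2026). Delay complexity dimension: learning with delayed and censored labels. arXiv:2610.18935.
- D. Haussler, N. Littlestone, M. Warmuth (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*.
- X. He et al. (2014). Practical lessons from predicting clicks on ads at Facebook. *ADKDD*.
- D. Hendrycks, M. Mazeika, D. Wilson, K. Gimpel (2018). Using trusted data to train deep networks on labels corrupted by severe noise. *NeurIPS*.
- M. Kearns (1998). Efficient noise-tolerant learning from statistical queries. *JACM*.
- P. Long, R. Servedio (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*.
- P. Massart, É. Nédélec (2006). Risk bounds for statistical learning. *Annals of Statistics*.
- H. Montgomery, R. Vaughan (1973). The large sieve. *Mathematika*.
- E. Mossel, J. Niles-Weed, N. Sun, I. Zadik (2022). A second moment proof of the spread lemma. Preprint.
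- R. Nasser, S. Tiegel (2022). Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- L. Valiant (1984). A theory of the learnable. *Communications of the ACM*.
- V. Vovk, A. Gammerman, G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
- S. Yasui, M. Kato (2022). Learning classifiers under delayed feedback with a time window assumption. *KDD*. arXiv:2009.13092.
- S. Yasui, G. Morishita, K. Fujita, M. Shibata (2020). A feedback shift correction in predicting conversion rates under delayed feedback. *WWW*.

## Appendix A: Proofs of Theoretical Analysis

We use three standard results. Information is measured in nats.

**Proposition 1 (Hypercontractivity; O'Donnell, 2014, Theorem 9.21).** If $f$ is a polynomial of degree at most $\ell$ in independent uniform signs and $p\ge2$, then $\|f\|_p\le(p-1)^{\ell/2}\|f\|_2$.

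**Proposition 2 (Large Sieve; Montgomery and Vaughan, 1973).** Let $t_1,\dots,t_L$ be at mutual distance at least $\Delta$ modulo 1. The matrix $(e^{2\pi\mathrm i\,a t_l})_{l\in[L],\,a\in[q]}$ has squared operator norm at most $q+1/\Delta$.

**Proposition 3 (Fano's Inequality).** Suppose an event concerning a pair $(s,\mathcal E)$ has probability at most $\zeta<1$ under the product of the marginals. Under the joint law, its probability is at most $(I(s;\mathcal E)+\ln2)/\ln(1/\zeta)$.

Proposition 3 follows by applying the data processing inequality to the indicator of the event.

### A.1 Proof of Theorem 1

Form $\lfloor d/6\rfloor$ disjoint blocks of six features. Within a block, index the features by $(l,z)\in[3]\times\{0,1\}$, and let the three features $(l,1)$ be triggers. A string $z\in\{0,1\}^3$ denotes the input $\{(l,z_l):l\in[3]\}$. Give each block probability $1/(2M)$, divided in proportion to the following weights.

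| Input | Delay | Weight |
|---|---|---|
| each of $100$, $010$, $001$ | $1$ | $2$ |
| $111$ | $1$ | $1$ |
| $111$ | $\tau$ | $\eta$ |
| $000$ | $\infty$ | $\eta/2$ |

Put the remaining probability on the empty input, with $D=\infty$. This law belongs to $\mathcal P_\eta(\mathcal H_\vee)$. Within a block, $\Pr(z_l=1\mid Y=+1)=3/7$ and $\Pr(z_l=1\mid Y=-1)=2/3$.

Call a block *misleading* if both of the following hold:

- It contains no mature sample.
- It contains immature samples with both labels, and for each $l$ the empirical mean of $z_l$ is below $1/2$ among those with $Y=+1$ and above $1/2$ among those with $Y=-1$.

The first event has probability at least $1/2$. The immature counts of the six types in the table are binomial, with means of order $N/M$. By Chebyshev's inequality, the second event has probability at least $1/2$ once $N/M\ge K_\eta$. The two events are independent, so a block is misleading with probability at least $1/4$.

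Suppose a minimizer $g$ classifies $000$, $100$, $010$ and $001$ correctly in a misleading block. Then $\Delta_l=\theta_{(l,1)}-\theta_{(l,0)}>0$ for each $l$. On this block,
$$g(z)=\bar g+\sum_l\Delta_l\,(z_l-1/2)$$
for a constant $\bar g$. The mean score of the converted samples in the block is therefore below $\bar g$, and that of the unconverted samples is above $\bar g$.

For each $l$, replace $\theta_{(l,0)}$ and $\theta_{(l,1)}$ by their average. Every score in the block becomes $\bar g$. All other scores, including every mature score, are unchanged. By Jensen's inequality and the monotonicity of $\ell_\pm$, neither sum in (1) increases. The penalty strictly decreases, which contradicts minimality.

Thus one of the four inputs is misclassified. Each has probability at least
$$\frac{\eta/2}{7+3\eta/2}\cdot\frac1{2M}\ge\frac{\eta}{30M}.$$
Multiplying by $1/4$ and summing over blocks proves the theorem. ∎

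### A.2 Proof of Lemma 1

Let $X_0$ be the test input and $X_1,\dots,X_M$ the mature inputs. Let $V^*$ be the union of the negative inputs among all $M+1$. If $X_0$ is negative, then $U\cup X_0=V^*$.

For fixed $V$, let $n_V=|\{0\le i\le M:X_i\in\mathcal B(V)\}|$. Since $V^*$ is symmetric in the samples, the probability in the lemma is at most
$$\Pr\big(X_0\in\mathcal B(V^*)\big)=\frac{\mathbb E\,n_{V^*}}{M+1}\le\frac{\mathbb E\max_Vn_V}{M+1}.$$
Each $n_V$ is binomial, so $\mathbb E(1+K)^{n_V}\le e^{(M+1)K\varepsilon}$. Jensen's inequality gives
$$\ln(1+K)\,\mathbb E\max_Vn_V\le\ln\sum_V\mathbb E(1+K)^{n_V}\le d\ln2+(M+1)K\varepsilon.$$
Combining the two displays proves the lemma. ∎

### A.3 Proof of Theorem 2

**Positive test inputs.** Condition on $\mathcal E$, on a positive test input $x$, and on the inputs in $\mathcal I$. The input $x$ contains a trigger $j$, and $j\notin U$. An error requires at least $r$ witnesses that contain $j$, none of which has converted. These witnesses are positive, and each is independently pending with probability at most $\eta$. The conditional error is at most $\eta^r$.

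**Negative test inputs.** For $J\subseteq V\subseteq[d]$, define
$$\mathcal B(V,J)=\{x\subseteq V:x\cap J\ne\emptyset\}.$$
Let $J(V)$ be the set of $j\in V$ for which fewer than $r$ immature samples satisfy $j\in X_i\subseteq V$. Put $\mathcal B(V)=\mathcal B(V,J(V))$. This family depends only on $\mathcal I$, and each of its members contains at most $d(r-1)$ immature samples.

If $x$ is negative, then $U\cup x$ has no trigger and no witness has converted. An error therefore implies $x\in\mathcal B(U\cup x)$.

We next bound $\varepsilon=\max_VP(\mathcal B(V))$. Let $\gamma=1-1/e$. For a fixed set $\mathcal B$, its number $N_{\mathcal B}$ of immature samples satisfies $\mathbb E\exp(\gamma NP(\mathcal B)-N_{\mathcal B})\le1$. There are $3^d$ pairs $(V,J)$, so Jensen's inequality gives
$$\mathbb E\max_{V,J}\big[\gamma NP(\mathcal B(V,J))-N_{\mathcal B(V,J)}\big]\le d\ln3.$$
Consequently,
$$\mathbb E\varepsilon\le\frac{d(r-1+\ln3)}{\gamma N}\le\frac{2dr}{N}.$$
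Apply Lemma 1 conditionally on $\mathcal I$ with $K=N/(2rM)$, and average over $\mathcal I$. The numerator is at most $(1+\ln2)d/M\le2d/M$. This proves the first bound.

**The SQ version.** Let $x$ be positive, with trigger $j$. If the answer for $p_+$ is at most $1/N$, then $Np_+<3$, because $t-\sqrt t>1$ for $t\ge3$. Assumption 2 gives $p_+\ge\frac23p_j$, so $Np_j<4.5$. The answer for $p_j$ is then below $(4.5+\sqrt{4.5})/N<7/N$. The rule therefore never errs on a positive input.

If $x$ is negative, then $p_+=0$ and the first test passes. Since $11-\sqrt{11}>7$, an error implies $x\in\mathcal B(U\cup x)$, where now
$$\mathcal B(V)=\{x\subseteq V:\ p_j(V)<11/N\text{ for some }j\in x\}.$$
A union bound over $j$ gives $P(\mathcal B(V))\le11d/N$. Lemma 1 with $K=N/(11M)$ proves the second bound. ∎

### A.4 A General Lower Bound

**Definition 2 (Hiding Family).** Let $\Omega$ be a finite set with uniform measure $\mu$, and let a secret $s$ be uniform on a finite set. Sets $Z_s\subseteq\Omega$ and functions $\psi_s:\Omega\to\mathbb R$ form an *$(\alpha,\beta)$-hiding family*, where $0<\alpha\le1/2$, if the following hold.

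- (a) $\mu(Z_s)=\alpha$, $\psi_s=1$ on $Z_s$, and $|\psi_s|\le1/3$ outside $Z_s$.
- (b) $\mathbb E_\mu\psi_s^2\le2\alpha$.
- (c) For every $\varphi:\Omega\to[-1,1]$, we have $\Pr_s(|\mathbb E_\mu\varphi\psi_s|>1/N)\le\beta$.

Given such a family, an integer $B\ge1$ and a real number $m\ge1$, set
$$v=\frac{m}{\alpha M},\qquad w=\frac{3v}{\eta}.$$
For secrets $\mathbf s=(s_1,\dots,s_B)$, define a law $P_{\mathbf s}$ with inputs in $([B]\times\Omega)\cup\{\bot\}$ by
$$\begin{aligned}
P_{\mathbf s}(X=(b,x),\,D=1)&=w\mu(x)\,(1-\psi_{s_b}(x))/2,\\
P_{\mathbf s}(X=(b,x),\,D=\tau)&=v\mu(x)\,\mathbf 1[x\notin Z_{s_b}],\\
P_{\mathbf s}(X=(b,x),\,D=\infty)&=v\mu(x)\,\mathbf 1[x\in Z_{s_b}].
\end{aligned}$$
The remaining probability goes to $X=\bot$ with $D=\infty$. Thus $m$ is the expected number of mature negatives in each block $b$.

**Lemma 2.** Suppose that $N\ge M$, $Q\ge1$, and
$$6Bm\le\alpha\eta M,\tag{2}$$
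$$2m\Big(\ln\frac1\alpha+\frac7\eta\Big)+\ln\frac{20Q}{\alpha}\le\ln\frac1\beta.\tag{3}$$
Then each $P_{\mathbf s}$ is a probability law satisfying Assumption 2. Its final label is negative exactly at $\bot$ and at the points $(b,x)$ with $x\in Z_{s_b}$. Every $Q$-query SQ learner has error at least $Bm/(8M)$ for some $\mathbf s$ and some valid oracle.

*Proof.* Each block has mass at most $2w/3+v\le w$, and (2) says that $Bw\le1/2$. So $P_{\mathbf s}$ is a probability law. The description of the labels follows from (a). At a positive input, the pending probability is at most $v/(w/3)=\eta$. Condition (2) and $N\ge M$ also give $\alpha/2>1/N$.

**Step 1: the oracle.** Since $1\le E<\tau$, the label history in a record is constant. It is positive exactly when $D=1$. For a query $\phi$, let $\bar\phi(\cdot,\pm)$ be its average over $E$ at a given input and sign. Put
$$\varphi_b(x)=\bar\phi((b,x),+)-\bar\phi(\bot,-)\in[-1,1].$$
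The unconverted mass at $(b,x)$ is $v\mu(x)$ for every secret. Hence
$$\mathbb E\phi(O)=c(\phi)-\frac w2\sum_{b=1}^B\mathbb E_\mu\varphi_b\psi_{s_b},\tag{4}$$
where $c(\phi)$ does not depend on $\mathbf s$.

The oracle returns (4) after deleting every term with $|\mathbb E_\mu\varphi_b\psi_{s_b}|\le1/N$. Its error is at most $Bw/(2N)\le1/N$, so it is valid. Its answer depends only on $\mathbf s$ and $\phi$.

Draw the secrets independently. Fix a block $b$, condition on the other secrets and on the learner's randomness, and write $s=s_b$.

**Step 2: information in the mature data.** Define a reference law $P_0$ that agrees with $P_{\mathbf s}$ on the other blocks. At $(b,x)$, it gives the delays $1,\tau,\infty$ the respective masses
$$w\mu(x)/2,\qquad v(1-\alpha)\mu(x),\qquad v\alpha\mu(x).$$
The remaining mass, which is at least $1/2$, goes to $(\bot,\infty)$. The law $P_0$ does not depend on $s$.

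Write $\mathrm{KL}(P_{\mathbf s}\|P_0)$ as the sum over atoms of $p\ln(p/p_0)-p+p_0$. The atoms of block $b$ with $D\in\{\tau,\infty\}$ contribute
$$v\Big(\alpha\ln\frac1\alpha+(1-\alpha)\ln\frac1{1-\alpha}\Big)\le v\alpha\Big(\ln\frac1\alpha+1\Big).$$
Bound each remaining summand by $(p-p_0)^2/p_0$. By (b), the atoms with $D=1$ contribute at most $\frac w2\mathbb E_\mu\psi_s^2\le w\alpha$. The atom at $\bot$ contributes at most $\frac{w^2}2(\mathbb E_\mu\psi_s)^2\le w\alpha$. Therefore
$$I(s;\mathcal E)\le M\max_s\mathrm{KL}(P_{\mathbf s}\|P_0)\le m\Big(\ln\frac1\alpha+\frac7\eta\Big).\tag{5}$$

**Step 3: a run that ignores the secret.** For a dataset $\mathcal E$ and a test input $(b,x)$, define the *null run* by always deleting term $b$ of (4) and treating the other terms as before. This run is determined by $\mathcal E$ and $x$.

Let $H\subseteq\Omega$ be the set of $x$ on which the null run predicts $-1$. Let $F_s$ be the set of $x$ whose null run contains a query with $|\mathbb E_\mu\varphi_b\psi_s|>1/N$. For $x\notin F_s$, the real run equals the null run, by induction on the queries.

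Call $(s,\mathcal E)$ *exceptional* if
$$\mu(F_s)>\alpha/4\quad\text{or}\quad\mu(H\triangle Z_s)<\alpha/2.$$
Fix $\mathcal E$ and draw $s$ uniformly. Property (c) gives $\mathbb E_s\mu(F_s)\le Q\beta$, so the first event has probability at most $4Q\beta/\alpha$. By (a), the second event implies
$$\mathbb E_\mu\mathbf 1_H\psi_s\ge\alpha-\mu(H\triangle Z_s)>\alpha/2>1/N,$$
so it has probability at most $\beta$. Under the product of the marginals, the pair is thus exceptional with probability at most $\zeta=5Q\beta/\alpha$.

By (3) and (5), $\ln(1/\zeta)\ge2(I(s;\mathcal E)+\ln2)$. Proposition 3 shows that the pair is exceptional with probability at most $1/2$ under the true joint law.

**Step 4: the error.** If the pair is not exceptional, the real run misclassifies all of $(H\triangle Z_s)\setminus F_s$. This set has $\mu$-measure at least $\alpha/4$. Every input $(b,x)$ has probability at least $v\mu(x)$. Block $b$ therefore contributes at least $v\alpha/8=m/(8M)$ to the average error. Sum over $b$, and choose $\mathbf s$ whose error is at least the average. ∎

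### A.5 Proof of Theorem 3

Put $R=M/d$. The inequality $M\le R^A$ implies $M\ge d$ and $R\ge d^{1/A}$. So $R$ is as large as we wish when $d_0$ is large. Set
$$\rho=2^{-8-24A},\qquad c_1=\rho/30,\qquad c=c_1/8,$$
$$k=\lfloor\tfrac12\log_2R\rfloor,\qquad L=\lfloor d/(2k)\rfloor.$$
For large $d_0$, we have $k\ge12$, $k\ln2\ge7/\eta$ and $N\le2^{3Ak}$. Since $R\le N\le2^{cd}$, we also have $k\le c_1d/2$, and hence $L\ge d/(3k)$.

**The family.** Let $\Omega=[L]^k\times\{\pm1\}^k$, with points $(a,u)$, and let $s\in\{\pm1\}^{[k]\times[L]}$. Define
$$Z_s=\{(a,u):u_j=s_{j,a_j}\text{ for all }j\in[k]\},\qquad\alpha=2^{-k}.$$
Let $G=\{J\subseteq[k]:|J|\ge k/4\}$. Hoeffding's inequality gives $|G|\ge(1-e^{-k/8})2^k\ge\frac34\,2^k$. Put
$$\psi_s(a,u)=\frac1{|G|}\sum_{J\in G}\ \prod_{j\in J}u_js_{j,a_j}.$$
On $Z_s$, this equals $1$. Outside $Z_s$, the sum over all $J\subseteq[k]$ vanishes, so $|\psi_s|\le(2^k-|G|)/|G|\le1/3$. Orthogonality in $u$ gives $\mathbb E_\mu\psi_s^2=1/|G|\le2\alpha$. This proves (a) and (b).

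For (c), fix $\varphi$ and let $f(s)=\mathbb E_\mu\varphi\psi_s$. Then $f$ is the average over $J\in G$ of
$$f_J(s)=\mathbb E_\mu\Big[\varphi(a,u)\prod_{j\in J}u_js_{j,a_j}\Big].$$
The polynomial $f_J$ is a combination of $L^{|J|}$ distinct multilinear monomials of degree $|J|$. Each coefficient has absolute value at most $L^{-|J|}$, so $\|f_J\|_2\le L^{-|J|/2}$.

Take $p=\rho L$, which is at least $\rho d/(3k)\ge20$. Proposition 1 and the triangle inequality give
$$\|f\|_p\le\max_{J\in G}(p/L)^{|J|/2}\le\rho^{k/8}=2^{-k-3Ak}\le2^{-k}/N.$$
Markov's inequality yields
$$\Pr_s(|f(s)|>1/N)\le2^{-kp}\le2^{-\rho d/3}.$$
Thus (c) holds with $\beta=2^{-10c_1d}$.

**Realization as a disjunction.** Take $B=1$. Use $2kL\le d$ features, indexed by $[k]\times[L]\times\{\pm1\}$. Encode $(a,u)$ as the set $\{(j,a_j,u_j):j\in[k]\}$, and encode $\bot$ as the empty set. Let the triggers be the features $(j,l,-s_{j,l})$. The encoding is injective, and the encoded inputs without a trigger are exactly $\bot$ and the points of $Z_s$.

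**Parameters.** Take $m=c_1d/k\ge2$ and $Q\le2^{cd}$. Condition (2) holds for large $d_0$, because $6m\le d$ and $\alpha\eta M\ge\eta d\sqrt R$. The left side of (3) is at most
$$(4mk+5+c_1d+k)\ln2\le6c_1d\ln2\le\ln(1/\beta).$$
Lemma 2 gives error at least $c_1d/(8kM)$. Since $k\le\ln N$, this is at least $cd/(M\ln N)$. ∎

### A.6 Proof of Theorem 4

Again $R=M/d\ge d^{1/A}$ is large. Set
$$n=\lceil3(A^2+2A+3)\rceil,\qquad L=\lfloor R^{1/3}\rfloor,\qquad q=8L.$$

**The family.** Let $\Omega=[q]^n\times[nqL]$, with points $(a,u)$, and let $s\in[L]^n$. Define
$$Z_s=\{(a,u):u=\langle a,s\rangle\},\qquad\alpha=\frac1{nqL}=\frac1{8nL^2}.$$
Let $G$ be the set of $t\in[0,1)$ such that $lt$ is at distance at least $1/q$ from $\mathbb Z$ for every integer $1\le l<L$. Its Lebesgue measure satisfies $|G|\ge1-2L/q=3/4$. Put
$$\psi(z)=\frac1{|G|}\int_Ge^{2\pi\mathrm i\,tz}\,dt,\qquad\psi_s(a,u)=\psi(u-\langle a,s\rangle).$$
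The function $\psi$ is real on the integers, because $G$ is symmetric modulo 1, and $\psi(0)=1$. For an integer $z\ne0$, the integral over $[0,1)$ vanishes, so $|\psi(z)|\le1/3$. Parseval's identity gives $\sum_{z\in\mathbb Z}\psi(z)^2=1/|G|\le2$. This proves (a) and (b).

For (c), fix $\varphi$ and $t\in G$. The points $-lt$ for $l\in[L]$ are $1/q$-separated modulo 1. By Proposition 2, the matrix $(e^{-2\pi\mathrm i\,tla})_{l\in[L],\,a\in[q]}$ has squared norm at most $2q$. Its $n$-th tensor power has squared norm at most $(2q)^n$.

Apply this tensor power to the vector with entries $q^{-n}\mathbb E_u[\varphi(a,u)e^{2\pi\mathrm i\,tu}]$ for $a\in[q]^n$. That vector has squared norm at most $q^{-n}$, so
$$\sum_s\big|\mathbb E_\mu\big[\varphi(a,u)\,e^{2\pi\mathrm i\,t(u-\langle a,s\rangle)}\big]\big|^2\le2^n.$$
Averaging over $t\in G$ and using Jensen's inequality gives $\sum_s|\mathbb E_\mu\varphi\psi_s|^2\le2^n$. Hence (c) holds with $\beta=N^2(2/L)^n$.

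**Realization as a linear classifier.** Form $B=\lfloor d/(n+1)^2\rfloor$ disjoint groups of $(n+1)^2$ coordinates. For $y=(a,u)$, encode $(b,y)$ by placing $yy^\top$ in group $b$ and zeros elsewhere. Encode $\bot$ as the zero vector. The encoding is injective, since the entries of $y$ are positive.

Consider the weight vector whose group $b$ is $\xi_b\xi_b^\top$, where $\xi_b=(-s_b,1)$. It gives $(b,y)$ the score $(u-\langle a,s_b\rangle)^2$. The score is $0$ on negative inputs and at least $1$ on positive inputs. Thresholding at $1/2$ realizes the labels.

**Parameters.** Take $m=1$ and $Q\le N^A\le R^{A^2}$. Condition (2) follows from $48nL^2\le\eta R$, which holds for large $R$. Condition (3) reads
$$3\ln\frac1\alpha+\frac{14}\eta+\ln(20Q)+2\ln N\le n\ln\frac L2.$$
Its left side is at most $(A^2+2A+2)\ln R+O(1)$, and its right side is at least $(A^2+2A+3)\ln R-O(1)$. The implied constants depend only on $A$ and $\eta$, so (3) holds for large $d_0$. Lemma 2 gives error at least
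$$\frac{B}{8M}\ge\frac{d}{16(n+1)^2M}.\qquad∎$$
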